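# An Exact Criterion for Weak Convergence of the Hybrid Subgradient Algorithm with a Linear Nonexpansive Mapping

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hybrid subgradient algorithm seeks a solution of an equilibrium problem that is also a fixed point of a nonexpansive mapping $T$. Let $T$ be a linear nonexpansive mapping on a Hilbert space, and fix any admissible parameters. We prove that the algorithm converges weakly for all monotone, paramonotone problems with a nonempty closed set of common solutions and bounded subgradients if and only if $Fix(T)$ is finite dimensional or $I-T$ has closed range. For every other linear nonexpansive $T$, weak convergence fails on a Lipschitz continuous, strictly monotone variational inequality. For nonlinear $T$ we give three sufficient conditions for weak convergence. One of them replaces a published strong convergence theorem that does not hold.

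**AMS Mathematics subject classification:** 47H05, 47H09, 47J25, 65K15, 90C33.

**Keywords.** Equilibrium problem, nonexpansive mapping, paramonotonicity, weak convergence, error bound.

## 1 Introduction

Throughout, $\mathcal H$ is a real Hilbert space, $C\subseteq\mathcal H$ is nonempty, closed and convex, and $T:C\to C$ is nonexpansive, with fixed point set $Fix(T)$. For a bifunction $f:C\times C\to\mathbb R$ vanishing on the diagonal, the equilibrium problem reads

$$\text{find } x^*\in C \text{ with } f(x^*,y)\ge 0\quad\forall y\in C. \qquad EP(C,f)$$

Its solution set is $Sol(C,f)$, and we look for a point of $S:=Sol(C,f)\cap Fix(T)$. The bifunction is called

(i) *monotone* if $f(x,y)+f(y,x)\le0$ for all $x,y\in C$;

(ii) *pseudomonotone* if $f(x,y)\ge0$ implies $f(y,x)\le0$;

(iii) *paramonotone*, in the sense of [2], if $x\in Sol(C,f)$, $y\in C$ and $f(x,y)=f(y,x)=0$ imply $y\in Sol(C,f)$.

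All three properties hold for $f(x,y)=\langle F(x),y-x\rangle$ when $F$ is strictly monotone.

In finite dimensions, paramonotonicity is the standard hypothesis under which one projected subgradient step per iteration suffices [6, 12]. Anh and Muu [2] combined this step with a Mann step in Hilbert space:

$$y^k=P_C(x^k-\alpha_kw^k),\qquad x^{k+1}=\delta_kx^k+(1-\delta_k)T(y^k), \tag{1.1}$$

where $w^k$ is an approximate subgradient of $f(x^k,\cdot)$ at $x^k$. They state that $\{x^k\}$ converges strongly if $f$ is pseudomonotone, paramonotone and weakly upper semicontinuous in its first variable.

That statement cannot hold. For $f=0$ and $\delta_k=1/2$, it is contradicted by the example of Genel and Lindenstrauss [9] (see also [5]). In Claim 5 of the proof in [2], the projection inequality for $S$ is applied at $T(y^k)$, which need not lie in $S$. For bounded subgradients, the remaining argument gives one weak cluster point in $S$. It leaves open whether the whole sequence converges weakly, and whether paramonotonicity suffices without weak continuity.

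The closest earlier results do not answer these questions. Yamada's hybrid steepest descent method converges strongly for strongly monotone Lipschitz operators [13], while its theory for paramonotone operators [14] is finite dimensional. Weak convergence is known for the subgradient method in convex minimization [1] and for flows of demipositive operators [7]. Demipositivity is itself a weak closedness condition. For penalized flows, the continuous counterpart of (1.1), Attouch and Czarnecki [3] obtain weak convergence of averages for general monotone operators and, under further conditions, of trajectories for subdifferentials.

We show that the answer depends on $T$. **For linear $T$, scheme (1.1) converges weakly on all monotone, paramonotone problems satisfying the standing assumptions, with bounded subgradients, exactly when $Fix(T)$ is finite dimensional or $I-T$ has closed range** (Theorem 4.1). The criterion is the same for all admissible stepsizes. When it fails, even strict monotonicity together with Lipschitz continuity does not give weak convergence. This happens, for example, for the Landweber mapping $T=I-A^*A$ whenever $\|A\|\le 1$ and $A$ has nonclosed range and infinite dimensional kernel. For nonlinear $T$ we obtain sufficient conditions only (Theorem 3.1), including a corrected form of the theorem in [2].

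Section 2 gives the assumptions, the algorithm and three lemmas. Section 3 proves the sufficient conditions, and Section 4 proves the criterion.

## 2 Preliminaries

Weak convergence is denoted by $\rightharpoonup$, and the metric projection onto $C$ by $P_C$. We use two standard facts [4]. The set $Fix(T)$ is closed and convex. If $x^k\rightharpoonup x$ and $x^k-T(x^k)\to0$, then $x\in Fix(T)$.

The standing assumptions are:

$A_1$. $f(x,x)=0$, and $f(x,\cdot)$ is convex and lower semicontinuous on $C$, for each $x\in C$;

$A_2$. $f$ is pseudomonotone and paramonotone;

$A_3$. $S$ is nonempty and closed.

Closedness is automatic if every $f(\cdot,y)$ is upper semicontinuous in norm. Assumption $A_2$ gives

$$x^*\in S,\quad y\in Fix(T),\quad f(y,x^*)\ge0\quad\Longrightarrow\quad y\in S. \tag{2.1}$$

The parameters are *admissible* if

$$\begin{cases}0<\underline\lambda\le\lambda_k\le\overline\lambda,\quad 0<a\le\delta_k\le b<1,\quad \beta_k>0,\quad\epsilon_k\ge0,\\ \sum_k\beta_k=\infty,\quad\sum_k\beta_k^2<\infty,\quad\sum_k\beta_k\epsilon_k<\infty.\end{cases} \tag{2.2}$$

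The further condition $\delta_k\to1/2$ of [2] is allowed but not needed. Starting from $x^0\in C$, the algorithm is

$$\begin{cases}\text{choose } w^k \text{ with } \langle w^k,y-x^k\rangle\le f(x^k,y)+\epsilon_k\quad\forall y\in C;\\ \alpha_k=\beta_k/\max\{\lambda_k,\|w^k\|\};\\ y^k=P_C(x^k-\alpha_kw^k),\quad x^{k+1}=\delta_kx^k+(1-\delta_k)T(y^k).\end{cases} \tag{2.3}$$

The first lemma concerns weak limits of translates of a curve. For iterates of nonexpansive mappings, such limits were studied by Bruck [8].

**Lemma 2.1** *Let $v:[0,\infty)\to\mathcal H$ be bounded, and suppose that*

$$\langle v(t+h),v(s+h)\rangle\ge\langle v(t),v(s)\rangle-e(t)-e(s)\quad\forall s,t,h\ge0, \tag{2.4}$$

*where $e(t)\to0$ as $t\to\infty$. If $s_j\to\infty$ and $v(s_j+t)\rightharpoonup z(t)$ for all $t\in\mathbb R$, then $\|z(t)\|$ is constant.*

*Proof.* By (2.4), $\lim_{t\to\infty}\langle v(t+r),v(t)\rangle$ exists for each real $r$. Hence $N(c):=\lim_{t\to\infty}\|\sum_rc_rv(t+r)\|$ is a Hilbertian seminorm on the finitely supported functions $c:\mathbb R\to\mathbb R$. Let $\mathcal G$ be the associated Hilbert space and $X_r\in\mathcal G$ the class of the indicator of $\{r\}$. All $X_r$ have the same norm.

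Weak lower semicontinuity gives $\|\sum_rc_rz(t+r)\|\le N(c)$ for every $t$. So there is a bounded family $(g_t)_{t\ge 0}$ in $\mathcal G$ with

$$\langle g_t,X_r\rangle=\langle v(t),z(t+r)\rangle\quad\forall r.$$

Taking $s=s_j+t+r$ in (2.4) and letting $j\to\infty$ yields

$$\langle g_{t+h}-g_t,X_r\rangle\ge-e(t)\quad\forall r\in\mathbb R,\ h\ge0. \tag{2.5}$$

We may assume $g_{s_j}\rightharpoonup g$. Then $\langle g_t-g,X_r\rangle\le e(t)$ for all $t,r$. Given $\varepsilon>0$, Mazur's theorem provides a convex combination $\bar g$ of vectors $g_{s_j}$ with $e(s_j)\le\varepsilon$ such that $\|\bar g-g\|\le\varepsilon$. For $t$ beyond these finitely many $s_j$, (2.5) gives $\langle g_t-g,X_r\rangle\ge-\varepsilon-\varepsilon\|X_0\|$. Thus $\sup_r|\langle g_t-g,X_r\rangle|\to0$. In particular, for each real $h$,

$$\langle v(s_j+h),z(h)\rangle-\langle v(s_j),z(0)\rangle=\langle g_{s_j+h}-g_{s_j},X_{-s_j}\rangle\to0.$$

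Hence $\|z(h)\|=\|z(0)\|$. □

The next lemma shows that, for linear $T$, the iterates follow an approximate trajectory. Errors in directions damped by $T$ need only be square summable.

**Lemma 2.2** *Given $L\ge1$ and $0<a\le b<1$, there is $\sigma>0$ with the following property. Let $T$ be linear and nonexpansive on $\mathcal H$, and put $B=I-T$. Let $G:\mathcal H\to\mathcal H$ be monotone and $L$-Lipschitz with $G(0)=0$. Let $p$ be a $C^1$ curve with $\|p\|\le1$ and $\|\dot p\|\le L$. Take $\delta_k\in[a,b]$, $h_k>0$, $t_k=\sum_{i<k}h_i$, and suppose that*

$$\int_{t_k}^{t_{k+1}}\big(\dot p+G(p)\big)\,dt=R_k'+R_k'',\qquad|\langle R_k'',x\rangle|\le\rho_k\|Bx\|\quad\forall x\in\mathcal H.$$

*If each of*

$$\|x^0-p(0)\|^2,\quad\sum h_k^2,\quad\sum\|Bp(t_k)\|,\quad\sum\|R_k'\|,\quad\sum\rho_k^2$$

*is at most $\sigma$, then the sequence*

$$x^{k+1}=x^k-(1-\delta_k)Bx^k-h_kTG(x^k) \tag{2.6}$$

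*satisfies $\|x^k-p(t_k)\|\le1/8$ for all $k$.*

*Proof.* Write $p^k=p(t_k)$, $e^k=x^k-p^k$, $D=\langle Be^k,e^k\rangle$ and $\Delta=e^{k+1}-e^k$. Since $T$ and $T^*$ are nonexpansive, both $\|Be^k\|^2$ and $\|B^*e^k\|^2$ are at most $2D$.

Suppose $\|e^k\|\le1$, and let $M$ denote constants depending only on $L,a,b$. Directly from (2.6),

$$\|\Delta\|\le(1-\delta_k)\sqrt{2D}+\|Bp^k\|+Mh_k.$$

Also, up to a vector of norm at most $Mh_k^2$,

$$\Delta=-(1-\delta_k)(Be^k+Bp^k)-h_k\big(G(x^k)-G(p^k)\big)+h_kBG(x^k)-R_k'-R_k''.$$

Monotonicity of $G$ therefore gives

$$\langle e^k,\Delta\rangle\le-(1-\delta_k)D+(Mh_k+\rho_k)\sqrt{2D}+\|Bp^k\|+\|R_k'\|+Mh_k^2.$$

Using $\|Bp^k\|\le2$ and then Young's inequality, we obtain

$$\begin{aligned}\|e^{k+1}\|^2-\|e^k\|^2&\le-2\delta_k(1-\delta_k)D+M\sqrt D\,(h_k+\rho_k+\|Bp^k\|)+M(\|Bp^k\|+\|R_k'\|+h_k^2)\\&\le M(h_k^2+\rho_k^2+\|Bp^k\|+\|R_k'\|).\end{aligned}$$

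The conclusion follows by induction if $(1+4M)\sigma\le1/64$. □

The last lemma supplies a monotone operator that rotates each of infinitely many orthogonal directions into one common direction. The standard basis of $\ell^2$ is denoted by $(e_j)_{j\ge1}$.

**Lemma 2.3** *There is a monotone Lipschitz mapping $\Phi$ of $\mathbb R\times\ell^2$ into itself, strictly monotone on $\mathbb R\times\{0\}$, such that*

$$\Phi(\zeta,\tau e_j)=(-\tau,\zeta e_j)\quad\text{whenever } \tau\ge0,\ \ \tau/2\le\zeta\le2\tau. \tag{2.7}$$

*Proof.* Let $\psi(\zeta,\tau)=\frac14(\zeta-2\tau)_+^2+\frac14(\tau-2\zeta)_+^2$ and $(\Phi_1,\Phi_2)=(-\tau,\zeta)+\nabla\psi(\zeta,\tau)$. This planar mapping is monotone and Lipschitz. For $\tau\ge0$, the number $\Phi_2(\zeta,\tau)$ is the projection of $\zeta$ onto $[\tau/2,2\tau]$. In particular it vanishes at $\tau=0$, so we may define

$$\Phi(\zeta,\tau e)=\big(\Phi_1(\zeta,\tau),\Phi_2(\zeta,\tau)e\big)\qquad(\tau\ge0,\ \|e\|=1).$$

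For two points, with primes marking the second,

$$\langle\Phi_2e-\Phi_2'e',\tau e-\tau'e'\rangle=(\Phi_2-\Phi_2')(\tau-\tau')+(\Phi_2\tau'+\Phi_2'\tau)(1-\langle e,e'\rangle),$$

$$\|\Phi_2e-\Phi_2'e'\|^2=(\Phi_2-\Phi_2')^2+2\Phi_2\Phi_2'(1-\langle e,e'\rangle)\le(\Phi_2-\Phi_2')^2+4\|\tau e-\tau'e'\|^2.$$

Thus $\Phi$ inherits monotonicity and Lipschitz continuity from the planar mapping. On the cone in (2.7) we have $\nabla\psi=0$. Finally, $\Phi_1(\zeta,0)=\min\{\zeta/2,2\zeta\}$ is strictly increasing. □

## 3 Convergence Analysis

**Theorem 3.1** *Assume $A_1$–$A_3$ and (2.2). Let $\{x^k\}$ be generated by (2.3) with $\{w^k\}$ bounded. Suppose that one of the following holds:*

*(a) $f(\cdot,x^*)$ is weakly upper semicontinuous on $C$ for some $x^*\in S$;*

*(b) $f$ is monotone, and bounded subsets of $Fix(T)$ are relatively compact;*

*(c) $f$ is monotone, and there is $\gamma\in(0,1]$ such that $\sum\beta_k^{2/(2-\gamma)}<\infty$ and, on each bounded subset of $C$,*

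$$\operatorname{dist}(x,Fix(T))\le\kappa\|x-T(x)\|^\gamma\quad\text{for some }\kappa.$$

*Then $\{x^k\}$ and $\{y^k\}$ converge weakly to the same point of $S$.*

For $\gamma=1$, the summability condition in (c) is already part of (2.2). We divide the proof into five claims. Put $h_k=(1-\delta_k)\alpha_k$ and $t_k=\sum_{i<k}h_i$. The first claim refines the estimates of [2, 12] and does not use boundedness of $\{w^k\}$.

**Claim 1.** For $q\in Fix(T)$,

$$\|x^{k+1}-q\|^2\le\|x^k-q\|^2+2h_k\langle w^k,q-x^k\rangle+\beta_k^2-a(1-b)\|x^k-T(y^k)\|^2. \tag{3.1}$$

For $x^*\in S$, the sequence $\|x^k-x^*\|^2$ has bounded variation, and

$$\sum h_k|f(x^k,x^*)|+\sum\|x^k-T(x^k)\|^2+\sum\|x^{k+1}-x^k\|^2<\infty. \tag{3.2}$$

*Proof of Claim 1.* We have

$$\|x^{k+1}-q\|^2=\delta_k\|x^k-q\|^2+(1-\delta_k)\|T(y^k)-q\|^2-\delta_k(1-\delta_k)\|x^k-T(y^k)\|^2.$$

Since $\|T(y^k)-q\|\le\|x^k-\alpha_kw^k-q\|$ and $\alpha_k\|w^k\|\le\beta_k$, this gives (3.1). For $q=x^*$, use $\langle w^k,x^*-x^k\rangle\le f(x^k,x^*)+\epsilon_k$, $f(x^k,x^*)\le0$ and $h_k\le\beta_k/\underline\lambda$. The positive increments of $\|x^k-x^*\|^2$ are then summable, which gives bounded variation. Summing (3.1) and using $\|x^k-y^k\|\le\beta_k$ gives (3.2).

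Boundedness of $\{w^k\}$ implies $t_k\to\infty$. Let $x(t)=x^k$ on $[t_k,t_{k+1})$, and let $u$ be the piecewise affine curve with $u(t_k)=x^k$. By (3.2), $\|u(t)-x(t)\|$ tends to zero and is integrable. For $\eta>0$ put

$$v_\eta(t)=\frac1\eta\int_t^{t+\eta}u(s)\,ds.$$

This curve is bounded and Lipschitz. Let $\Omega_0$ be the set of weak cluster points of $\{x^k\}$, and $\Omega_\eta$ that of $v_\eta(t)$ as $t\to\infty$. By (3.2), $\Omega_0\subseteq Fix(T)$. By separation, $\Omega_\eta\subseteq\overline{\operatorname{conv}}\,\Omega_0\subseteq Fix(T)$.

For $q,q'\in S$, the sequence $\langle x^k,q-q'\rangle$ converges, and $\langle v_\eta(t),q-q'\rangle$ has the same limit. As in Opial's argument [11], it follows that

$$S\cap\bigcup_{\eta\ge0}\Omega_\eta\ \text{ has at most one point.} \tag{3.3}$$

**Claim 2.** Let $x^*\in S$ and $x^{k_j}\rightharpoonup q\ne x^*$. There is $\eta>0$ such that, for all large $j$,

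$$\langle x(t)-x^*,q-x^*\rangle\ge\tfrac12\|q-x^*\|^2\quad\forall t\in[t_{k_j},t_{k_j}+\eta].$$

*Proof of Claim 2.* Translate so that $x^*=0$. Since $q\in Fix(T)$, (3.1) gives a constant $M$ such that

$$\|x^m-q\|^2\le\|x^k-q\|^2+M(t_m-t_k)+\sum_{i\ge k}\beta_i^2\qquad(m\ge k).$$

Expand the squares, use the convergence of $\|x^k\|$, and choose $\eta$ with $M\eta<\|q\|^2$.

**Claim 3.** The theorem holds under (a).

*Proof of Claim 3.* Let $I$ be a set of indices with $\sum_{k\in I}h_k=\infty$. By (3.2), there is a weakly convergent subsequence indexed in $I$ along which $f(x^k,x^*)\to0$. By (a) and (2.1), its limit belongs to $S$.

Taking all indices gives a point $\bar x\in S\cap\Omega_0$. Suppose $q\in\Omega_0\setminus\{\bar x\}$. By Claim 2 we may take

$$I=\{k:\langle x^k-\bar x,q-\bar x\rangle\ge\tfrac12\|q-\bar x\|^2\}.$$

This produces a second point of $S\cap\Omega_0$, contrary to (3.3). So $x^k\rightharpoonup\bar x$, and also $y^k\rightharpoonup\bar x$.

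From now on $f$ is monotone. Fix $\eta>0$, write $v=v_\eta$, and let a tilde denote averaging over $[t,t+\eta]$. Every sequence $s_j\to\infty$ has a subsequence along which $v(s_j+t)\rightharpoonup z(t)$ for all real $t$. Such a *limit curve* $z$ is Lipschitz and takes values in $\Omega_\eta$.

**Claim 4.** Let $z$ be a limit curve and $x^*\in S$. If $\|z(t)-x^*\|\le\|z(0)-x^*\|$ for all $t\ge0$, then $z(0)\in S$.

*Proof of Claim 4.* Again let $x^*=0$. On $[t_k,t_{k+1})$ define

$$g_0(t)=\epsilon_k+\frac{\beta_k^2+\big|\|x^k\|^2-\|x^{k+1}\|^2\big|}{2h_k}.$$

By Claim 1, $g_0$ is integrable. With $M=\sup_k\|w^k\|$, inequality (3.1) and the choice of $w^k$ give, for $t$ outside the grid,

$$\langle\dot u(t),q\rangle\ge-f(x(t),y)-M\|y-q\|-g_0(t)\quad\forall q\in Fix(T),\ y\in C. \tag{3.4}$$

Take $y=q$. Monotonicity and convexity yield $\langle\dot v(t),q\rangle\ge f(q,\tilde x(t))-\tilde g_0(t)$. The function $f(q,\cdot)$ is weakly lower semicontinuous and bounded below on bounded sets, and $\tilde x-v\to0$. Integration over $[s_j,s_j+t]$ and Fatou's lemma therefore give

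$$\langle z(t)-z(0),q\rangle\ge\int_0^tf(q,z(s))\,ds.$$

Choose $q=cz(0)\in Fix(T)$ with $0<c<1$. The left side is nonpositive for every $t\ge0$, so lower semicontinuity forces $f(q,z(0))\le0$. Since

$$0=f(q,q)\le cf(q,z(0))+(1-c)f(q,0),$$

we get $f(q,0)\ge0$, and $q\in S$ by (2.1). Let $c\to1$ and use $A_3$.

**Claim 5.** The theorem holds under (b) or (c).

*Proof of Claim 5.* We first show that $\Omega_\eta\subseteq S$.

Under (b), $\Omega_\eta$ is a closed bounded subset of $Fix(T)$, hence compact. By Claim 4, a point $\bar x\in\Omega_\eta$ farthest from a given point of $S$ belongs to $S$. A point of $\Omega_\eta$ farthest from $\bar x$ then also belongs to $S$, and equals $\bar x$ by (3.3). Thus $\Omega_\eta=\{\bar x\}$.

Under (c), assume $0\in S$ and put $q(t)=P_{Fix(T)}(x(t))$. Hölder's inequality and (3.2) show that $\|x(t)-q(t)\|$ is integrable. Apply (3.4) with $(y,q)=(x(s),q(s))$, interchange $s$ and $t$, and add. By monotonicity,

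$$\langle\dot u(t),q(s)\rangle+\langle\dot u(s),q(t)\rangle\ge-g_1(t)-g_1(s),\qquad g_1=g_0+M\|x-q\|.$$

Average separately in $s$ and in $t$. Since $\dot v$ is bounded and $\|v-\tilde q\|$ is integrable, there is an integrable $g_2\ge0$ with

$$\langle\dot v(t),v(s)\rangle+\langle\dot v(s),v(t)\rangle\ge-g_2(t)-g_2(s).$$

Integration along diagonals gives (2.4) with $e(t)=\int_t^\infty g_2$. Lemma 2.1 and Claim 4 now give $\Omega_\eta\subseteq S$.

In both cases, (3.3) provides $\bar x\in S$ such that $v_\eta(t)\rightharpoonup\bar x$ for every $\eta>0$. If $x^{k_j}\rightharpoonup q\ne\bar x$, Claim 2 gives some $\eta$ with $\liminf_j\langle v_\eta(t_{k_j})-\bar x,q-\bar x\rangle>0$, a contradiction. Hence $x^k\rightharpoonup\bar x$ and $y^k\rightharpoonup\bar x$. □

## 4 The Exact Criterion

**Theorem 4.1** *Let $C=\mathcal H$, let $T$ be linear and nonexpansive, and fix parameters satisfying (2.2). The following are equivalent:*

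*(i) for every monotone $f$ satisfying $A_1$–$A_3$, every sequence $\{x^k\}$ generated by (2.3) with $\{w^k\}$ bounded converges weakly to a point of $S$;*

*(ii) for every Lipschitz, strictly monotone $F:\mathcal H\to\mathcal H$ with $F(0)=0$ and every $x^0$, the sequence generated by (2.3) with $w^k=F(x^k)$ converges weakly;*

*(iii) $Fix(T)$ is finite dimensional or $I-T$ has closed range.*

*If (iii) fails, there is an operator $F$ as in (ii) for which weak convergence fails from every point of a nonempty open set.*

If $I-T$ has closed range, then $\operatorname{dist}(x,Fix(T))\le\kappa\|x-Tx\|$ for some $\kappa$. Hence (iii) implies (i) by Theorem 3.1. For $F$ as in (ii), the bifunction $\langle F(x),y-x\rangle$ is monotone and satisfies $A_1$–$A_3$ with $S=\{0\}$. Claim 1 of Section 3 bounds $\{x^k\}$, and therefore $\{w^k\}$. So (i) implies (ii).

It remains to construct $F$ when $B=I-T$ has infinite dimensional kernel and nonclosed range. The idea is as follows. A wave travels along a line inside $Fix(T)$. Far to the right, it is diverted into a subspace $E_j$ on which $B$ is much smaller than the current stepsize, and from there it is returned far to the left. Before it comes back, the stepsizes have become much smaller than the damping on $E_j$. That damping then acts as a constraint and closes the exit, as in the quantum Zeno effect [10]. The wave goes on to the next exit. It thus passes the same place infinitely often while losing almost no norm.

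We first fix notation. Identify a closed subspace $\mathcal N$ of $\ker B$ with $L^2(\mathbb R;\mathbb R\times\ell^2)$, and let $Z=L^2(\mathbb R;\mathbb R\times\{0\})\subset\mathcal N$. Let $V\subset L^2(\mathbb R)$ consist of the real functions whose Fourier transforms are supported in $[-1,1]$. Differentiation $\partial$ is a skew operator on $V$ of norm at most one.

Fix a nonnegative Schwartz function $\varphi\in V$ with $\|\varphi\|=1$. One may take the normalized square of a real Schwartz function with spectrum in $[-1/2,1/2]$. Write $\varphi_t=\varphi(\cdot-t)$. Put $\theta(r)=\pi/4+\frac18\arctan r$, so that

$$0<\theta'\le\tfrac18,\qquad\sin\theta,\ \cos\theta\ge\tfrac12.$$

For numbers $s_j$ to be chosen below, define isometries $U_j:L^2(\mathbb R)\to\mathcal N$ by

$$(U_jv)(r)=v(r+s_j)\,\big(\sin\theta(r),\cos\theta(r)\,e_j\big).$$

They satisfy the pointwise estimate

$$|U_i^*U_l\varphi_t|\le\varphi_{t+s_i-s_l}. \tag{4.1}$$

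The rest of the proof consists of five claims.

**Claim 1.** There is a monotone Lipschitz operator $G_0$ on $\mathcal N$, independent of the $s_j$ and strictly monotone on $Z$, such that

$$G_0(cU_j\varphi_t)=cU_j\partial\varphi_t\qquad(c\ge0,\ t\in\mathbb R,\ j\ge1). \tag{4.2}$$

*Proof of Claim 1.* The subspace $(\sin\theta)V$ of $L^2(\mathbb R)$ is closed, and $\partial$ is bounded on it. Let $P$ be the orthogonal projection onto this subspace and $A=\partial P$. Integration by parts shows that $PA$ is skew. Hence $J_1=A-A^*-PA$ is a bounded skew operator on $L^2(\mathbb R)$ that agrees with $\partial$ on $(\sin\theta)V$. Define $J_2$ in the same way for $(\cos\theta)V$. With $\Phi$ from Lemma 2.3 acting pointwise, put

$$G_0(z,\omega)=\big(J_1z,(J_2\omega_j)_{j\ge1}\big)+\theta'\,\Phi(z,\omega).$$

This operator is monotone and Lipschitz. It is strictly monotone on $Z$ because $\theta'>0$. For $0\le v\in V$, formula (2.7) applies and gives

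$$G_0(v\sin\theta,v\cos\theta\,e_j)=\big((v\sin\theta)'-\theta'v\cos\theta,\ [(v\cos\theta)'+\theta'v\sin\theta]e_j\big)=v'(\sin\theta,\cos\theta\,e_j).$$

This proves (4.2).

Fix a smooth function $m\ge0$ supported in $(0,1)$ with $\int m=\pi/2$. For $\ell_j\ge1$ and $r_j\in\mathbb R$ define

$$m_j(r)=\ell_j^{-1}m\big((r-r_j)/\ell_j\big),\qquad n_j(r)=m_j(r-\ell_j).$$

Below, $m_j$ and $n_j$ without an argument act on $L^2(\mathbb R)$ by multiplication, while $m_j(t)$ and $n_j(t)$ are scalars.

**Claim 2.** There is a constant $M$, independent of $r_j$ and $\ell_j$, such that

$$\int_{\mathbb R}\|(m_j-m_j(t))\varphi_t\|\,dt=\int_{\mathbb R}\|(n_j-n_j(t))\varphi_t\|\,dt\le M/\ell_j. \tag{4.3}$$

*Proof of Claim 2.* We have $|m_j'(r)|\le M_1/(\ell_j^2+(r-r_j)^2)$, with $M_1$ depending only on $m$. The mean value theorem gives

$$|m_j(t+r)-m_j(t)|\le\frac{2M_1|r|(1+r^2)}{\ell_j^2+(t-r_j)^2}.$$

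Multiply by $\varphi(r)$, take the $L^2$ norm in $r$, and integrate in $t$.

We now choose the data. Let $L$ be the Lipschitz constant of $G_0$ plus $7$, take $\sigma$ from Lemma 2.2, and put $\sigma_j=2^{-j}\sigma/10$. In this section we set

$$h_k=\mu(1-\delta_k)\beta_k/\lambda_k,\qquad t_k=\sum_{i<k}h_i,$$

where $\mu>0$ is so small that $2\mu L\le\underline\lambda$ and $\sum h_k^2\le\sigma$. Note that $t_k\to\infty$.

For an interval $I$, let $\mathcal H(I)$ be the corresponding spectral subspace of $(B^*B)^{1/2}$. Since the range of $B$ is not closed, $\mathcal H((0,\nu])$ is nonzero for every $\nu>0$, and hence infinite dimensional. So $\dim\mathcal H([\nu',\nu])\to\infty$ as $\nu'\downarrow0$.

Put $s_1=0$ and $\nu_0'=1$. Given $s_j$ and all earlier data, make the following choices in order.

1. Take $\ell_j\ge1$ so large that $\|m_j\|_\infty\le2^{-j}$ and the integrals in (4.3) are at most $\sigma_j$. Then take $r_j>s_j$ so large that
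$$\sum_{l<j}\int_0^{s_j}\|m_j\varphi_{t+s_j-s_l}\|\,dt\le\sigma_j.$$

2. Take a finite dimensional subspace $V_j\subset V$ whose orthogonal projection $P_j$ satisfies
$$\int_{r_j}^{r_j+2\ell_j}\|\varphi_t-P_j\varphi_t\|\,dt\le\sigma_j.$$

3. Take $\nu_j\in(0,\nu_{j-1}')$ with $\nu_j\cdot\#\{k:t_k\le r_j+2\ell_j\}\le\sigma_j$. Then take $\nu_j'\in(0,\nu_j)$ and a subspace $E_j\subseteq\mathcal H([\nu_j',\nu_j])$ with $\dim E_j=\dim V_j$. Let $Q_j:L^2(\mathbb R)\to\mathcal H$ be a partial isometry with range $E_j$ and $Q_j^*Q_j=P_j$.

4. Take $k_j$ with $t_{k_j}>r_j+2\ell_j$ and $\sum_{k\ge k_j}h_k^2\le\sigma_j(\nu_j')^2$.

5. Take $s_{j+1}\in\{t_k:k\ge0\}$ with $s_{j+1}\ge t_{k_j}+j$, so large that
$$\int_0^{t_{k_j}}\Big(\|m_j\varphi_{t+s_j-s_{j+1}}\|+\sum_{l\le j}\|n_j\varphi_{t+s_{j+1}-s_l}\|\Big)dt\le\sigma_j.$$

Steps 1 and 5 are possible because $\|g\varphi_s\|\to0$ as $|s|\to\infty$ for every bounded $g$ of compact support. Step 2 is possible because $t\mapsto\varphi_t$ is continuous on a compact interval. The spaces $\mathcal N,E_1,E_2,\dots$ are mutually orthogonal.

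Let $\chi_j(t)=\int_{-\infty}^tm_j$. Define smooth amplitudes $c_j,d_j:[0,\infty)\to[0,1]$ by

$$\begin{aligned}c_1&=1&&\text{on }[0,r_1],\\ (c_j,d_j)&=(\cos\chi_j(t),\sin\chi_j(t))&&\text{on }[r_j,r_j+\ell_j],\\ (d_j,c_{j+1})&=(\cos\chi_j(t-\ell_j),\sin\chi_j(t-\ell_j))&&\text{on }[r_j+\ell_j,r_j+2\ell_j],\\ c_{j+1}&=1&&\text{on }[r_j+2\ell_j,r_{j+1}],\end{aligned}$$

all unspecified values being zero. At each time at most one $c_j$ and at most one $d_j$ are nonzero. With $n_0=d_0=0$,

$$\dot c_j=n_{j-1}(t)d_{j-1}-m_j(t)d_j,\qquad\dot d_j=m_j(t)c_j-n_j(t)c_{j+1}. \tag{4.4}$$

The curve that the iterates will follow is

$$p(t)=\sum_j\big(c_j(t)U_j+d_j(t)Q_j\big)\varphi_t.$$

It satisfies $\|p\|\le1$ and $\|\dot p\|\le4$. Finally, put $W_j=U_jm_j-U_{j+1}n_j$ and

$$K=\sum_jQ_j\partial Q_j^*+\sum_j(W_jQ_j^*-Q_jW_j^*).$$

The first sum is an orthogonal direct sum of norm at most $1$. The second converges in operator norm and has norm at most $4$. Thus $K$ is skew and $\|K\|\le5$.

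**Claim 3.** There is an operator $G_1$ with $\int_0^\infty\|G_1(p(t))\|\,dt\le\sigma/10$ such that

$$G=G_0P_{\mathcal N}+K+G_1$$

is strictly monotone and $L$-Lipschitz on $\mathcal H$, with $G(0)=0$.

*Proof of Claim 3.* Let $\mathcal H_0=\mathcal N\oplus\bigoplus_jE_j$. Choose a dense sequence $(v_i)$ in $\mathcal H_0\cap Z^\perp$ such that each $v_i$ lies in a finite sum of the spaces $L^2(\mathbb R)e_j$ and $E_j$. Let $\chi$ be a convex function with $\chi'(s)=\min\{1,(s-2)_+\}$, and put

$$g_i(x)=\chi\Big(\langle x,v_i\rangle+\sqrt{1+\|x\|^2}\Big).$$

Each $g_i$ is convex, has Lipschitz gradient, and satisfies $\nabla g_i(0)=0$. For large $t$ we have $\langle p(t),v_i\rangle=0$, and hence $\nabla g_i(p(t))=0$. With sufficiently small $\kappa_i>0$, the operator

$$G_1=P_{\mathcal H_0^\perp}+\sum_i\kappa_i\nabla g_i$$

is therefore $2$-Lipschitz and satisfies the integral bound. Then $G$ is $L$-Lipschitz, $G(0)=0$, and all summands of $G$ are monotone.

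Let $x\ne x'$. If $P_{\mathcal H_0}x\notin Z$, then $\langle x,v_i\rangle>1$ for some $i$. The function $g_i$ is then strictly convex near $x$, so $\langle\nabla g_i(x)-\nabla g_i(x'),x-x'\rangle>0$. The same applies with $x$ and $x'$ interchanged. If both $P_{\mathcal H_0}x$ and $P_{\mathcal H_0}x'$ lie in $Z$, strictness comes from $G_0$ when they differ, and from $P_{\mathcal H_0^\perp}$ when they coincide.

**Claim 4.** The curve $p$ and the operator $G$ satisfy the hypotheses of Lemma 2.2 whenever $\|x^0-p(0)\|^2\le\sigma$.

*Proof of Claim 4.* Since $B$ vanishes on $\mathcal N$ and has norm at most $\nu_j$ on $E_j$, Step 3 gives $\sum_k\|Bp(t_k)\|\le\sum_j\sigma_j\le\sigma$.

Using $\dot\varphi_t=-\partial\varphi_t$, (4.2) and (4.4), we find

$$\dot p+G(p)=G_1(p)+\sum_j(Y_j-Q_jX_j), \tag{4.5}$$

where

$$\begin{aligned}Y_j={}&d_j\big[U_j(m_jP_j-m_j(t))-U_{j+1}(n_jP_j-n_j(t))\big]\varphi_t\\&+Q_j\big[d_j\partial(P_j-I)-c_j(m_j-m_j(t))+c_{j+1}(n_j-n_j(t))\big]\varphi_t,\\ X_j={}&\sum_{l\ne j}c_l\,m_jU_j^*U_l\varphi_t-\sum_{l\ne j+1}c_l\,n_jU_{j+1}^*U_l\varphi_t.\end{aligned}$$

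We have

$$\|Y_j\|\le2\|(m_j-m_j(t))\varphi_t\|+2\|(n_j-n_j(t))\varphi_t\|+3d_j\|\varphi_t-P_j\varphi_t\|,$$

so Steps 1 and 2 give $\int_0^\infty\|Y_j\|\,dt\le7\sigma_j$.

For $l<j$, the function $c_l$ is supported in $[0,s_j]$. For $l\ge j+2$, it vanishes on $[0,t_{k_j}]$. Hence (4.1) and Steps 1 and 5 give

$$\int_0^{t_{k_j}}\|X_j\|\,dt\le2\sigma_j.$$

At all times, $\|X_j\|\le2^{1-j}$. Define

$$R_k''=-\sum_{j:\,k_j\le k}\int_{t_k}^{t_{k+1}}Q_jX_j\,dt,$$

and let $R_k'$ be the rest of the integral of (4.5) over $[t_k,t_{k+1}]$. Then

$$\sum_k\|R_k'\|\le\sigma/10+9\sum_j\sigma_j=\sigma.$$

For $k<k_1$, take $\rho_k=0$. For $k_j\le k<k_{j+1}$, the vector $R_k''$ belongs to $\mathcal H([\nu_j',\infty))$ and has norm at most $2h_k$. We may therefore take $\rho_k=2h_k/\nu_j'$. Step 4 gives $\sum_k\rho_k^2\le4\sum_j\sigma_j\le\sigma$.

**Claim 5.** For $F=\mu G$ and $\|x^0-p(0)\|^2<\sigma$, the sequence generated by (2.3) with $w^k=F(x^k)$ does not converge weakly.

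*Proof of Claim 5.* By Lemma 2.2, the sequence (2.6) satisfies $\|x^k-p(t_k)\|\le1/8$. In particular, $\|F(x^k)\|\le2\mu L\le\lambda_k$. By induction, algorithm (2.3) takes $\alpha_k=\beta_k/\lambda_k$ and generates exactly this sequence.

Let $\xi=(\varphi,0)\in Z$, a unit vector. Since $p(s_j)=U_j\varphi_{s_j}$ and $p(t_{k_j})=U_{j+1}\varphi_{t_{k_j}}$,

$$\langle p(s_j),\xi\rangle=\int\varphi^2\sin\theta\ge\tfrac12,\qquad\langle p(t_{k_j}),\xi\rangle=\int\varphi\,\varphi_{t_{k_j}-s_{j+1}}\sin\theta\to0.$$

Both $s_j$ and $t_{k_j}$ are grid points. Consequently,

$$\limsup_{k\to\infty}\langle x^k,\xi\rangle\ge\tfrac38,\qquad\liminf_{k\to\infty}\langle x^k,\xi\rangle\le\tfrac18.$$

This proves the claim and Theorem 4.1. □

**Remark 4.2** In this example, replacing $T$ by the orthogonal projection onto $Fix(T)$ leaves the problem unchanged, yet restores weak convergence by Theorem 3.1(c). The failure is thus caused by the way the constraint is represented. The example also shows that the weak semicontinuity in Theorem 3.1(a) cannot be replaced by Lipschitz continuity and strict monotonicity of $F$.
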